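# A logarithmic limit on the window for the multiscale resampling of noncausal random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Gibbs sampler driven by a kernel estimate of the one point conditional distribution of a Markov random field on $\mathbb Z^2$, observed on $n$ pixels. If the conditional density is positive and Lipschitz and the estimate converges at a polynomial rate, the sampler is consistent on all windows of width at most $c\log n$ and area at most $n^c$. We show that the order $\log n$ is optimal for the windows of the multiscale algorithm, in which a coarse image is frozen. For one smooth, exponentially mixing field with a unique Gibbs measure, and one specially chosen coarse image, a one pixel marginal is wrong by a constant on windows of size $C\log^4 n\times C\log n$. This holds for product kernels with a third moment and a range of polynomial bandwidths. The cause is the incompatibility of the estimated conditional distributions: a compatible estimate of the same accuracy would be consistent on windows of polynomial area. For a second field, which has a phase transition, the sampler produces the wrong phase on full rectangles of polynomial size, whatever the boundary condition.

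## 1 Introduction

Nonparametric texture synthesis regards an image as a realization of a stationary Markov random field (MRF). A new image is built by copying pixels whose neighborhoods resemble the current one. Levina and Bickel (2006) [11] proved the consistency of such a scheme for causal fields. Paget and Longstaff (1998) [15] used noncausal fields, with a Gibbs sampler run on multiscale grids.

Truquet [17] combined the two approaches. He obtained a polynomial rate for the kernel estimate of the one point conditional distribution, and the consistency of the sampler on a fixed rectangle. Two difficulties remained. The window was not allowed to grow, and the estimated conditional distributions are in general incompatible, that is, they do not come from a joint law. In the later paper [18], the consistency of the bootstrap is studied under Dobrushin's contraction condition.

Samplers with incompatible conditional distributions are called pseudo-Gibbs samplers (Heckerman et al. [10]). Lin, Liu and Smith [12] and Lin, Smith and Zhao [13] proved strong stability bounds for perturbed Gibbs samplers under spatial mixing or factorization assumptions. In the opposite direction, Owen and Horowitz [14] found a nonreversible chain on the hypercube whose stationary law has a sensitivity exponential in the dimension. Their chain is not a lattice model with bounded local interactions, and their perturbation is not the error of an estimator.

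The goal of this paper is to find how large the window can be without a contraction condition. For the multiscale algorithm, and in the worst case over the field and the coarse image, the critical width has order $\log n$. The counterexample is a train of $k$ gears made of planar Ising blocks. The bias of the kernel estimate turns the first gear, and the train multiplies this force by $2^k$. The picture is close to Bennett's Brownian machines [2]. The use of a frozen sublattice to create long range order goes back to van Enter, Fernández and Sokal [7].

Section 2 describes the algorithm and gives the positive results. Section 3 states the counterexamples and constructs the fields. The theorems are proved in Section 4, and the gear train is built in Section 5.

## 2 The noncausal resampling algorithm

### 2.1 Principle

Let $X$ be a stationary MRF of order $o$ with values in $S\subset\mathbb R$. We use the following notations.

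- $\mathcal N_o=\{j\in\mathbb Z^2:0<\|j\|_\infty\le o\}$, $v=|\mathcal N_o|$, $Y_t=X_{t+\mathcal N_o}$ and $F(x|y)=\mathbb P(X_0\le x\mid Y_0=y)$.
- $X$ is observed on $\{1,\dots,T_1\}\times\{1,\dots,T_2\}$ and $n=T_1T_2$. The limit $T\to\infty$ means $T_1\wedge T_2\to\infty$. The set $I_T$ contains the sites whose neighborhood is observed.
- The *width* of a finite set is the shorter side of the smallest rectangle containing it.
- $d$ is the Wasserstein distance on $S^R$ associated with $1\wedge\|x-x'\|_\infty$.

For a positive kernel $W$, let $W_b(y)=b^{-v}W(y/b)$ and
$$F_T(x|y)=\frac{\sum_{s\in I_T}1_{X_s\le x}W_b(y-Y_s)}{\sum_{s\in I_T}W_b(y-Y_s)},\qquad \varepsilon_T=\sup_{x,y}|F_T(x|y)-F(x|y)|.$$

Fix a finite window $R$ and $z\in S^{\mathbb Z^2}$. The pixels outside $R$ are frozen at $z$. A *sweep* visits $R$ in lexicographic order, the second coordinate running fastest, and redraws each pixel from $F_T(\cdot|y)$, where $y$ is its current neighborhood. This defines a finite Markov chain with positive transitions, whose invariant law is denoted by $\mu^z_{T,R}$. The target is the law $\mu_R^z$ of $X_R$ given that $X=z$ outside $R$.

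**Assumptions**

**(S)** $S$ is a finite union of nondegenerate compact intervals. The law $F(\cdot|y)$ has a density which is positive and continuous on $S\times S^v$, and Lipschitz in $y$ uniformly in $x$.

**(M)** The strong mixing coefficients between two sets of given finite cardinalities decay exponentially with their distance.

**(K)** $W(y)=\prod_j\omega(y_j)$, where $\omega$ is a positive, even, bounded, Lipschitz probability density with a finite third absolute moment. The bandwidth is $b=n^{-\delta}$ with $0<\delta<1/(v+4)$.

Assumption (K) covers the Gaussian kernel and the bandwidths of Theorem 2 in [17]. Under the three assumptions, $\varepsilon_T=O(b)$ almost surely (see the proof of Lemma 1).

### 2.2 Consistency results

**Theorem 1** *Under (S), there is $C$ such that, for every $T$, every $z$ and every window $R$ of width $h$,*
$$d(\mu^z_{T,R},\mu_R^z)\le |R|^3e^{Ch}\varepsilon_T^{1/3}.$$
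*In particular, if $\varepsilon_T=O(n^{-\gamma})$ with $\gamma>0$, there is $c>0$ such that this distance tends to $0$ uniformly over $z$ and over the windows with $h\le c\log n$ and $|R|\le n^c$.*

The exponential factor is absent for compatible estimates.

**Proposition 1** *Assume (S). If the one point conditional distribution functions of a law $\mu$ on $S^R$ are uniformly within $\varepsilon$ of those of $\mu_R^z$, then $d(\mu,\mu_R^z)\le C|R|\sqrt\varepsilon$.*

One might therefore expect the factor $e^{Ch}$ to be an artifact of the proof. Our main result shows that it is not.

## 3 The approach of Paget and Longstaff and counterexamples

### 3.1 Main results

In the last step of the multiscale algorithm ([15], and Section 3.1 of [17]), the pixels of $2\mathbb Z^2$ come from the previous resolution and are not relaxed. The window is thus
$$Q(\ell_1,\ell_2)=(\{1,\dots,\ell_1\}\times\{1,\dots,\ell_2\})\setminus2\mathbb Z^2,$$
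and the coarse image is part of $z$. We take the pixel temperatures of [15] equal to zero, so that the updates are those of Section 2.1.

**Theorem 2** *There exist a stationary MRF $X$ of order $2$, a configuration $z$ and $c>0$ with the following properties.*

1. *$X$ satisfies (S) and (M), and its law is the only Gibbs measure with conditional distribution $F$.*
2. *For each $o\ge2$ and each kernel and bandwidth satisfying (K), there are a constant $C$ and sites $t_T$ such that, almost surely for large $T$,*
$$\mu^z_{T,Q}(x_{t_T}>0)-\mu^z_Q(x_{t_T}>0)\ge c\qquad\text{and}\qquad d(\mu^z_{T,Q},\mu^z_Q)\ge c$$
*for all $Q=Q(\ell_1,\ell_2)$ with $\ell_1\ge C\log^4n$ and $\ell_2\ge C\log n$.*

Take for instance $\ell_1=\lceil\log^5n\rceil$. For this field, the algorithm is consistent when $\ell_2/\log n$ is small and inconsistent when it is large. By Proposition 1, any compatible estimate with the same error $O(b)$ would be consistent on all windows of area $o(b^{-1/2})$.

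The coarse image in Theorem 2 is chosen by us, and $t_T$ moves with $T$. We do not know whether the logarithmic order is optimal on full rectangles. There we have a polynomial obstruction, which no boundary condition can repair.

**Theorem 3** *There is a stationary MRF of order $1$, satisfying (S) and (M), with $\mathbb P(X_0>0)\ge0.99$ and the following property. For each $o\ge1$ and each kernel and bandwidth satisfying (K), there is $C$ such that, almost surely for large $T$,*
$$\mu^z_{T,R}(x_t>0)\le0.01$$
*for every rectangle $R$, every $z$ and every $t$ at distance at least $Cb^{-2}$ from the complement of $R$.*

Since $b^{-2}\le n^{1/6}$, a replicate as large as a square sample has the wrong color on most pixels. The scale is the usual inverse of an external field (see Schonmann [16]). Both examples have smooth positive weights, so they also satisfy assumptions (A1)–(A3) of [17].

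### 3.2 Construction of the examples

**Marks and the bias of the estimate.** A pixel consists of a *symbol* from a finite set and a *mark* $u\in[0,1]$. Each symbol is given a unit interval, and $u$ is the position in this interval. The intervals avoid $0$ and are at distance at least $1$ from each other. Part of the symbol is a *spin* $\sigma\in\Sigma=\{\pm1\}^r$, and the pixel is positive exactly when the first coordinate of $\sigma$ is $+1$.

Let $p(u)=\frac34(1+u^2)$. Fix $\phi\in C_c^\infty(0,1)$ with $\int p\phi=0$ and $\int p''\phi=-2$. For a small constant $\kappa>0$, put
$$\chi=\frac{(p\phi)''-p''\phi}{2p},\qquad \varsigma=\int u^2\omega(u)du,\qquad \phi_b=\phi+\varsigma b^2\chi,\qquad\theta=\kappa\varsigma b^2.$$
Note that $\int p\chi=1$.

**Lemma 1** *Let $X$ be such a field and assume (S), (M), (K). Almost surely, the following statements hold for all $y$, up to an error $\zeta=O(b^2n^{-c})$, $c>0$, on the sets $\{\sigma_0=\sigma,\ u_0\in I\}$ with $I$ an interval. The hypotheses concern the event that $Y_0$ has the same symbols as $y$, and $q$, $D$ are fixed functions.*

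1. *If $(\sigma_0,u_0)$ has density $q$ given all other coordinates of $X$, then its law under $F_T(\cdot|y)$ is $q$.*
2. *If for some $j\in\mathcal N_o$ the triple $(\sigma_0,u_0,u_j)$ has density $q(\sigma_0,u_0)p(u_j)(1+\kappa\phi(u_j)D(\sigma_0))$ given all other coordinates, then the law of $(\sigma_0,u_0)$ under $F_T(\cdot|y)$ is proportional to $q(\sigma_0,u_0)(1+\kappa\phi_b(u)D(\sigma_0))$, where $u$ is the mark of $y_j$.*

In case 2, let $\pi$ be the spin marginal of $q$, $\bar D=\pi(D)$ and $\tilde D=D-\bar D$. Suppose that the old spin is $\sigma$ and that $u$ has just been drawn from the density $p(1+\kappa\phi D(\sigma))$, up to $O(\zeta)$ on intervals. The functions of $u$ involved have bounded variation. So, up to $O(\zeta)$, the new spin is $\sigma'$ with probability
$$\pi(\sigma')\Big[1+\kappa\tilde D(\sigma')\int p\,\frac{(1+\kappa\phi D(\sigma))\,\phi_b}{1+\kappa\phi_b\bar D}\Big].$$
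With $\phi$ in place of $\phi_b$, the integral equals $\kappa\Gamma_0\tilde D(\sigma)$, where $\Gamma_0=\int p\phi^2/(1+\kappa\phi\bar D)$. Passing from $\phi$ to $\phi_b$ adds $\varsigma b^2(1+O(\kappa))$. The probability is therefore
$$\pi(\sigma')\Big[1+\kappa^2\Gamma_0\tilde D(\sigma)\tilde D(\sigma')+\theta\tilde D(\sigma')(1+O(\kappa))\Big].\tag{3.1}$$
The constant in $O(\kappa)$ does not depend on the kernel. For $\theta=0$ this transition is reversible for $\pi$, and the bias acts as a tilt by $e^{\theta D}$.

**The gear train.** For a law $\pi$ on a product space, let $\|\cdot\|$ be the norm of $L^2(\pi)$. Let $\Pi_t$ be the conditional expectation given all coordinates except $t$, and let $\nabla_t=1-\Pi_t$.

**Proposition 2** *There exist $\Sigma=\{\pm1\}^r$, a finite family of positive one site and nearest neighbor weights, a function $D$ on $\Sigma^2$ and constants $B,C\ge1$ with the following properties. For each $k\ge3$ there are a set $\Lambda_k\subset[0,Ck^3]\times[-Ck,Ck]$, a law $\pi$ on $\Sigma^{\Lambda_k}$ proportional to a product of these weights (one for each site and each edge), and a centered function $V$. The first two sites of $\Lambda_k$ in lexicographic order are $t_1=(0,0)$ and $t_2=(0,1)$, and:*

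*(G1) $\operatorname{Var}g\le B^24^k\sum_t\|\nabla_tg\|^2$ for every $g$;*

*(G2) $\nabla_{t_2}V=\nabla_{t_2}D(\sigma_{t_2},\sigma_{t_1})$ and $\sum_{t\ne t_2}\|\nabla_tV\|\le1/(200B)$;*

*(G3) the first coordinate $\xi^*$ of the spin at some site satisfies $\pi(V\xi^*)\ge2^{k-2}$.*

Thus a tilt by $e^{\theta D}$ of the update at $t_2$ alone imitates a tilt of the joint law by $e^{\theta V}$, although $V$ is exponentially large.

**The field of Theorem 2.** A symbol is a triple $(K,\iota,\sigma)$. Here $\iota\in\{0,1\}$, and $K$ belongs to a finite set of positive functions on $\Sigma^4$. This set contains the constant $1$ and all products of weights of Proposition 2 placed on the corners and sides of a square, at most one on each. We call $(K,\iota)$ the *instruction*, and $(1,0)$ the null instruction.

Under the reference measure all coordinates are independent, $\sigma$ is uniform and $u$ has density $p$. All instructions have positive probability, and the null one has probability $1-\lambda$. The field is a Gibbs measure for the factors
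$$\Theta_t=K_t(\sigma_{t+(\pm1,\pm1)})\Big[1+\kappa\,\iota_t\,\phi(u_{t+(-1,-1)})\,D(\sigma_{t+(-1,1)},\sigma_{t+(-1,-1)})\Big].$$
The small constants $\kappa$ and $\lambda$ are chosen in Section 4.4.

To define $z$, dilate the sets $\Lambda_3,\Lambda_4,\dots$ by $2$. Place them side by side along the first axis, on the sites of the positive quadrant with two odd coordinates, with gaps between them. Assign each weight of Proposition 2 to the center of an adjacent square, which lies in $2\mathbb Z^2$, and let $K_t$ be the product of the weights assigned to $t$. Put $\iota_t=1$ exactly at the sites $t_1+(1,1)$, one for each train. The other coordinates of $z$ are arbitrary. The train number $k$ then lies in $Q(Ck^4,Ck)$.

**The field of Theorem 3.** The symbols are $\sigma=\pm1$, with the law of the plus phase of the Ising model. The inverse temperature $\beta$ is large, and the magnetization $M$ is at least $0.99$. Given the spins, the marks are independent, and $u_t$ has density $p(u)(1-\kappa\phi(u)\sigma_{t+(0,1)})$.

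## 4 Annex

### 4.1 Two lemmas on Gibbs samplers

The first lemma is the cutwidth bound of Berger, Kenyon, Mossel and Peres [4].

**Lemma 2** *Let $R$ have width $h$. Let $\pi$ have a density proportional to $\exp(\sum_AU_A)$ with respect to a product probability on $R$, where the sets $A$ have diameter at most $o$ and $\sum_{A\ni t}\|U_A\|_\infty\le H$ for all $t$. Then $\operatorname{Var}g\le|R|e^{4H(o+2)h}\sum_t\|\nabla_tg\|^2$.*

**Proof.** Order the sites by lines parallel to the short side. Let $Z,Z'$ be independent with law $\pi$, and put $Z^j=(Z'_{\le j},Z_{>j})$. Then
$$\operatorname{Var}g\le\tfrac{|R|}2\sum_j\mathbb E\big(g(Z^j)-g(Z^{j-1})\big)^2.$$
Exchanging the first $j-1$ coordinates of $Z$ and $Z'$ changes their joint density by a factor at most $e^{4H(o+1)h}$. The marginal density of $Z'_j$ is at most $e^{4H}$ times any of its conditional densities. So the $j$-th expectation is at most $2e^{4H(o+2)h}\|\nabla_jg\|^2$. ∎

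Point 1 of the next lemma is the detectability lemma, with the proof of Anshu, Arad and Vidick [1].

**Lemma 3** *Suppose that each of $\Pi_1,\dots,\Pi_N$ commutes with all but at most $\Delta$ of the others, and that $\operatorname{Var}g\le P\sum_j\|\nabla_jg\|^2$ for all $g$. Let $\Pi=\Pi_N\cdots\Pi_1$.*

1. *For centered $g$, $\|g\|^2\le(1+\Delta^2P)(\|g\|^2-\|\Pi g\|^2)$.*
2. *Let $g_0,\dots,g_N=g_0$ be centered, with $\Pi_jg_j=\Pi_jg_{j-1}$ for all $j$. Put $\Gamma=\sum_j\|\nabla_jg_j\|$. Then $\sum_j\|\nabla_jg_{j-1}\|^2\le\Gamma^2$ and $\max_j\|g_j\|\le2\Gamma\sqrt{1+\Delta^2P}$.*

**Proof.** 1. Put $h_j=\Pi_j\cdots\Pi_1g$ and $\delta_j=\|h_j-h_{j-1}\|$, so that $\sum\delta_j^2=\|g\|^2-\|\Pi g\|^2$. We have $\nabla_ih_i=0$. At a later step $j$, the norm $\|\nabla_ih_j\|$ does not increase if $\Pi_j$ commutes with $\Pi_i$, and increases by at most $\delta_j$ otherwise. Hence $\sum_i\|\nabla_i\Pi g\|^2\le\Delta^2\sum\delta_j^2$. Now apply the variance inequality to $\Pi g$.

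2. Write $g_j=\Pi_jg_{j-1}+r_j$ with $r_j=\nabla_jg_j$. Then $\|g_j\|^2=\|g_{j-1}\|^2-\|\nabla_jg_{j-1}\|^2+\|r_j\|^2$, and summation over $j$ gives the first bound. Next,
$$\nabla_jg_{j-1}=\nabla_j\Pi_{j-1}\cdots\Pi_1g_0+\sum_{i<j}\nabla_j\Pi_{j-1}\cdots\Pi_{i+1}r_i.$$
Take the $\ell^2$ norm over $j$. The first term has norm $(\|g_0\|^2-\|\Pi g_0\|^2)^{1/2}$, and the contribution of $r_i$ has norm at most $\|r_i\|$. So the first term has norm at most $2\Gamma$, and point 1 bounds $\|g_0\|$. The same argument applies to each $g_j$ after a cyclic shift. ∎

### 4.2 Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** Write $\varepsilon=\varepsilon_T$, which we may assume small. Cut $S$ into cells of length between $\sqrt\varepsilon/2$ and $\sqrt\varepsilon$. If the coordinates of $y$ and $y'$ lie in the same cells, the laws of the cell under $F_T(\cdot|y)$ and $F(\cdot|y')$ are within $C\sqrt\varepsilon$ in total variation.

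Start the estimated and the exact samplers from the same configuration, with law $\mu^z_{T,R}$. They can be coupled so that they remain in the same cells during $N$ sweeps, except with probability $CN|R|\sqrt\varepsilon$.

By (S) and the Hammersley–Clifford theorem, $\mu_R^z$ satisfies the hypothesis of Lemma 2 with $H$ independent of $R$ and $z$. After one sweep, the exact sampler has a density at most $C^{|R|}$ with respect to $\mu_R^z$. By Lemmas 2 and 3, it is within $\varepsilon$ of $\mu_R^z$ in total variation after $N\le|R|e^{Ch}(|R|+\log(1/\varepsilon))$ sweeps. The estimated sampler is stationary, so the distance is at most $\sqrt\varepsilon+CN|R|\sqrt\varepsilon+\varepsilon$. ∎

**Proof of Proposition 1.** We use the same cells and Brook's argument [5]. Each cell has conditional probability at least $c\sqrt\varepsilon$ under $F$. So the probability of a cell at one site, given the cells at the other sites, is the same under $\mu$ and $\mu_R^z$ up to a factor $1+O(\sqrt\varepsilon)$. The ratio of the two laws of the cells therefore changes by such a factor when one site is changed. This ratio is then $\exp O(|R|\sqrt\varepsilon)$ everywhere, and the result follows. ∎

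### 4.3 Proof of Lemma 1

We use the moment inequality of Doukhan [6] (Lemma 1 in [17]). For a centered field $(Z_s)$ satisfying (M), $\tau>2$ and $\eta>0$,
$$\mathbb E\Big|\sum Z_s\Big|^\tau\le C\max\Big\{\sum\|Z_s\|_{\tau+\eta}^\tau,\ \Big(\sum\|Z_s\|_{2+\eta}^2\Big)^{\tau/2}\Big\},$$
where $C$ depends only on $\tau$, $\eta$ and the mixing coefficients.

By (S), the density of $(X_0,Y_0)$ is bounded above and below. Let $Z_s$ be the centered version of $1_{X_s\le x}W_b(y-Y_s)$. Then $|Z_s|\le Cb^{-v}$ and $\mathbb E|Z_s|\le C$. Hence
$$\Big\|\frac1{|I_T|}\sum Z_s\Big\|_\tau\le C\big(n^{1/\tau-1}b^{-v}+n^{-1/2}b^{-v(1+\eta)/2}\big)\le Cb^2n^{-2c}.$$
The last bound holds for small $\eta$, some $c>0$ and all large $\tau$, because $\delta(v+4)<1$.

Apply Markov's inequality on a grid of mesh $n^{-3}$, and interpolate using monotonicity in $x$ and the Lipschitz property in $y$. At most $n$ values of $T$ have area $n$, so the Borel–Cantelli lemma applies for large $\tau$. Since $\mathbb EW_b(y-Y_0)$ is bounded below, $F_T$ is almost surely within $O(b^2n^{-c})$ of
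$$\bar F(x|y)=\mathbb E[1_{X_0\le x}W_b(y-Y_0)]\big/\mathbb EW_b(y-Y_0),$$
uniformly. By (S), $\bar F-F=O(b)$, which gives $\varepsilon_T=O(b)$.

The event that $Y_0$ and $y$ have different symbols contributes $O(\int_{|u|\ge1/b}\omega)=O(b^3)$ to both expectations. Discarding it gives point 1.

For point 2, condition also on all coordinates except $(\sigma_0,u_0,u_j)$. The kernel factors of the other marks cancel between the numerator and the denominator. We obtain the stated law with $\phi_b(u)$ replaced by
$$\int_0^1p\phi(u')\,\omega\Big(\frac{u-u'}b\Big)du'\Big/\int_0^1p(u')\,\omega\Big(\frac{u-u'}b\Big)du'.$$
Near the support of $\phi$, Taylor's formula shows that this ratio is $\phi_b(u)+O(b^3)$. Away from the support it is $O(b^3)$, and $\phi_b=0$ there. ∎

### 4.4 Proof of Theorem 2

**Mixing and uniqueness.** We use a disagreement argument in the style of van den Berg [3]. Let $E\subset\Lambda$ be finite sets, with $E$ at distance $\ell$ from $\Lambda^c$. Take two independent configurations in $\Lambda$ with arbitrary boundary conditions. Call a site *open* if its instruction is not null in at least one of them. Given everything else, a site of $\Lambda$ is open with probability at most $C\lambda$.

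Let $U$ be the smallest set which contains $E$ and contains every $3\times3$ square that meets it and has an open center. If $U$ is at distance more than $2$ from $\Lambda^c$, exchanging the two configurations on $U$ preserves both their joint weight and $U$. Otherwise there is a chain of at least $\ell/2-2$ distinct open sites of $\Lambda$, starting next to $E$, with steps of length at most $2$.

For small $\lambda$, the two laws on $E$ are thus within $C|E|2^{-\ell}$ in total variation. This gives uniqueness, stationarity and (M). Assumption (S) is clear.

**The updates of one train.** Choose $k$ with $\kappa/2<\theta2^k\le\kappa$. Then $k=O(\log n)$, and the train number $k$ lies in every window of the statement. The factors containing its spins and marks all have frozen instructions, and the marks integrate to one. So its spins have law $\pi$ under $\mu_Q^z$.

Number its sites $1,\dots,N$ in the order of the sweep. Run one sweep from $\mu^z_{T,Q}$, and let $f_j$ be the density, with respect to $\pi$, of the spins of the train after the update of site $j$. Then $f_N=f_0$ and $\Pi_jf_j=\Pi_jf_{j-1}$. Put
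$$A=\max_j\|f_j-1\|,\qquad\Gamma=\sum_j\|\nabla_jf_j\|.$$
The constants $C$ below do not depend on $k$ or $\kappa$, and they do not depend on the kernel except when they multiply $\zeta$.

For $j\ne2$, point 1 of Lemma 1 applies. The conditional probabilities of $\pi$ are bounded below, so
$$\|f_j-\Pi_jf_{j-1}\|\le C\zeta(1+A).\tag{4.1}$$

At site $1$ the sampler also draws a mark. Up to $O(\zeta)$, its density given the new spin is $p(1+\kappa\phi D(\sigma_{t_2},\sigma_{t_1}))$. Point 2 of Lemma 1 applies at site $2$, which is the next site of the train to be updated. Up to $O(\zeta)$, the transition of the two spins is thus the exact update at site $1$ followed by (3.1), with $\tilde D=\nabla_2D$. Using (4.1) for $j=1$, and $\Pi_2(\tilde Df_1)=\Pi_2(\tilde D\nabla_2f_1)$, we get
$$\|\nabla_2f_2-\theta\nabla_2D\|\le C\theta A+C(\kappa\theta+\zeta)(1+A)+C\kappa^2\|\nabla_2f_1\|.\tag{4.2}$$

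Apply Lemma 3 to the functions $f_j-1$, with $\Delta=4$ and (G1). It gives $\|\nabla_2f_1\|\le\Gamma$ and $A\le9B2^k\Gamma$. Since $N=O(\log^4n)$, we have $N\zeta=o(\theta)$. So (4.1) and (4.2) give $\Gamma\le C\theta(1+A)+C\kappa^2\Gamma$ for large $T$. As $\theta2^k\le\kappa$, we conclude for small $\kappa$ that
$$A\le C\kappa,\qquad\Gamma\le C\theta.$$

**Amplification.** Put $g_j=f_j-1-\theta V$. These functions also satisfy the hypotheses of Lemma 3. By (4.1), (4.2) and (G2),
$$\sum_j\|\nabla_jg_j\|\le\theta\Big(\frac1{200B}+C\kappa+o(1)\Big).$$
For $\kappa$ small enough and $T$ large, Lemma 3 gives $\|g_0\|\le\theta2^k/8$. By (G3),
$$\mu^z_{T,Q}(\xi^*)-\mu_Q^z(\xi^*)=\theta\pi(V\xi^*)+\pi(g_0\xi^*)\ge\theta2^k/8\ge\kappa/16.$$
This proves the first inequality with $c=\kappa/32$. The second follows because pixels of opposite signs differ by at least $1$. ∎

### 4.5 Proof of Theorem 3

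Truncated two point functions decay exponentially in the plus phase for large $\beta$ ([8], Chapter 5). With the FKG inequality this gives (M), and (S) is clear.

Point 2 of Lemma 1 applies with $j=(0,-1)$ and $D(\sigma)=-\sigma$. Except at the start of a line, the relevant mark is drawn at the preceding update. So, given the past of the spins, each such update is described by (3.1).

Let $a$ be the Ising conditional probability of $+1$, and let $G(a,\sigma)$ be the value of (3.1) for $\theta=0$ and $\sigma'=+1$. For small $\kappa$, $G$ increases with $\sigma$ and $\frac12\le\partial_aG\le2$. Since $\tilde D(+1)=-2(1-a)$, the sampler chooses $+1$ with probability at most
$$G(a,\sigma)-\theta a(1-a)\le G(a',\sigma)$$
for large $T$. Here $a'$ is the Ising conditional probability in the external field $-\theta'$, with $\theta'=\theta/6$.

The updates $G(a',\cdot)$ are monotone, and reversible for the Ising model in this field. Let $\Lambda=t+[-\ell,\ell]^2$ be at distance at least $2$ from $R^c$. By monotone coupling, the spins in $\Lambda$ under $\mu^z_{T,R}$ are dominated by the Ising law in $\Lambda$ with field $-\theta'$ and plus boundary condition.

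Let $Z^\pm(\theta')$ be the partition functions of an $\ell\times\ell$ square with this field. Changing the boundary condition and using Jensen's inequality,
$$Z^+(\theta')\ge e^{-8\beta\ell}Z^-(\theta')\ge e^{-8\beta\ell+\theta'M\ell^2}Z^+(0).$$
By convexity of $\log Z^+$, some site of the square has mean spin at most $-M+8\beta/(\theta'\ell)$ under the plus boundary condition. Translate this site to $t$. The square then lies in $\Lambda$, and plus measures decrease with the volume, so the same bound holds at $t$. It remains to take $\ell$ equal to a large multiple of $b^{-2}$. ∎

## 5 Some tools for the lower bound: the gear train

We now prove Proposition 2. We first choose a large integer $m$ and put $\beta=\sqrt m$. We then choose an integer $s$, large in terms of $m$, and put
$$s_i=s+\lfloor i\beta^{-3/2}\rfloor.$$
In this section $C$ is an absolute constant and $C_m$ depends only on $m$. All estimates are uniform in $k$.

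### 5.1 A chain of wheels

For $a\in\mathbb Z_{2m}=\{0,\dots,2m-1\}$, let $J(a)\in\{\pm1\}^m$ have its $j$-th coordinate equal to $+1$ exactly when $j\le a<j+m$. The Hamming distance $|J(a)-J(a')|$ is the cyclic distance between $a$ and $a'$. Let $\mathcal C$ be the set of these codewords, and let $J(a(w))$ be a fixed nearest codeword to $w$.

Write $\Delta\in\mathbb Z_{2m}$ as $2E+d$, with $E\in\mathbb Z_m$ and $d\in\{0,1\}$. Let $\psi(\Delta)$ be the cyclic distance from $E$ to $0$. Define
$$\Psi(w,w')=\min_{a,a'}\{\psi(a-2a')+|w-J(a)|+|w'-J(a')|\},\qquad\Phi=\Psi+3\operatorname{dist}(w,\mathcal C).$$
The function $\Psi$ is $1$-Lipschitz and equals $\psi(a-2a')$ on codewords. Let $D(w,w')$ be the representative of $a(w)-2a(w')$ in $(-m,m]$. The triangle inequality gives
$$|D|\le4\Psi+1.\tag{5.1}$$

The *wheels* $w_0,\dots,w_k\in\{\pm1\}^m$ have the law
$$\rho(w)\propto\exp\Big(-\sum_{i=0}^ks_i\Phi(w_i,w_{i+1})\Big),\qquad w_{k+1}=J(0).$$
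Let $\delta_{ij}g$ be the change in $g$ when the bit $w_{ij}$ is flipped.

**Lemma 4**

1. *$\operatorname{Var}_\rho g\le C_m4^k\sum_{i,j}2^{-i/2}e^{s_i}\rho[(\delta_{ij}g)^2]$.*
2. *$\rho(\Psi(w_i,w_{i+1})\ge m/60)\le4e^{-ms_i/120}$.*
3. *With probability tending to $1$ as $s\to\infty$, all wheels are codewords and all $D(w_i,w_{i+1})$ lie in $\{0,1\}$. Given this event, these values are independent fair bits.*

**Proof.** *Codewords.* Let $\rho_0$ be $\rho$ conditioned on $w_i=J(a_i)\in\mathcal C$ for all $i$. Use the coordinates $\Delta_i=a_i-2a_{i+1}=2E_i+d_i$. Under $\rho_0$ all the $E_i$ and $d_i$ are independent, the $d_i$ are fair, and $E_i$ has weights $e^{-s_i|E_i|}$.

Let $\tau_i$ add $1$ to $\Delta_i$ and fix the other $\Delta_j$. Each value of $\Delta_i$ is joined to $0$ by a path along which the weights do not decrease. By tensorization,
$$\operatorname{Var}_{\rho_0}g\le C_m\sum_i\sum_x\min\{\rho_0(x),\rho_0(\tau_ix)\}\,(g(\tau_ix)-g(x))^2.\tag{5.2}$$

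Let $\alpha_i$ add $1$ to the counter $\sum_{j<i}2^jd_j+2^i\Delta_i$, modulo $2^{i+1}m$, and fix the other coordinates. It is a bijection, and $\tau_i=\alpha_i^{2^i}$. Each state $\alpha_i^lx$, $0\le l\le2^i$, has the weight of $x$ or of $\tau_ix$.

Let $e_j$ be the move $a_j\to a_j+1$. It flips one bit, adds $1$ to $\Delta_j$ and subtracts $2$ from $\Delta_{j-1}$. One step of $\alpha_i$ consists of the moves $e_0,\dots,e_{j^*}$, where $j^*$ is the first $j<i$ with $d_j=0$, or $i$ if there is none. The state just before the move $e_j$ is a fixed translate of the state at the start of the step. It differs from it in only one of the variables $E$, namely $E_{j-1}$, and by one unit. So their weights are within a factor $e^{s_j}$.

The path from $x$ to $\tau_ix$ contains $2^{i-j}$ moves $e_j$. By the Cauchy–Schwarz inequality,
$$(g(\tau_ix)-g(x))^2\le4\cdot2^i\sum_{\text{moves }e_j}2^{-j/2}(\text{increment of }g)^2.$$
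Summing over $x$ and over the $2^i$ steps bounds the $i$-th term of (5.2) by $4^{i+1}\sum_j2^{-j/2}e^{s_j}\rho_0[(g\circ e_j-g)^2]$.

*Other words.* Move $w_0,w_1,\dots,w_k$ in turn to their nearest codewords, one bit at a time, and call the result $w^*$. Each flip in wheel $i$ lowers the energy by at least $3s_i-s_i-s_{i-1}\ge s_i$. So every state $x$ on this path satisfies
$$\rho(w)\le\rho(x)\prod_ie^{-s_i|w_i-x_i|}.\tag{5.3}$$
Moreover $\prod_i(1+2^me^{-s_i/2})$ tends to $1$ as $s\to\infty$, and we take it to be at most $2$. The total weight of the paths through $x$ is then at most $2\rho(x)$. Hence
$$\rho[(g(w)-g(w^*))^2]\le2m(k+1)\sum_{i,j}\rho[(\delta_{ij}g)^2],$$
and the law of $w^*$ is at most $2\rho$ on codewords. Together with the bound for $\rho_0$, this proves point 1.

By (5.3) and the Lipschitz property, $\rho[e^{s_i\Psi(w_i,w_{i+1})/2}]\le2\sum_Ee^{-s_i|E|/2}\le4$. This gives point 2. Point 3 follows from (5.3) and the description of $\rho_0$. ∎

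### 5.2 Ising blocks

We now store each bit in an Ising block. Cut the horizontal axis into consecutive zones $0,\dots,k$. Zone $i$ consists of $s_i$ segments of length $100s_{i+1}$, and the middle of each segment is called a *contact*.

Wheel $i$ has $m$ blocks $(i,j)$. Each is a separate copy of the rectangle with ordinates $[-40s_i,40s_i]$ lying over the zones $i-1$ and $i$ (over zone $0$ only if $i=0$). It carries the Ising measure with free boundary at inverse temperature $\beta$. Its spins at the contacts are its *pins*. A block of wheel $i$ has at most $Cs_i^3$ sites, and between $s_i$ and $2s_i$ pins.

**Lemma 5** *For large $\beta$ there is $\nu\in[e^{-9\beta},e^{-\beta}]$, depending only on $\beta$, with the following property. In a block of wheel $i$, the law of the pins is within a factor $\exp(\pm e^{-s_i})$ of the law of independent noisy copies of one fair sign, each flipped with probability $\nu$.*

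**Proof.** We use the FK representation, its domain Markov property and its monotonicity in the boundary condition [9]. Given all other edges, an edge is closed with probability between $e^{-2\beta}$ and $2e^{-2\beta}$. Put $\ell=20s_i$. A self-avoiding closed dual path of $\ell-1$ edges starts from a given point with probability at most $(8e^{-2\beta})^{\ell-1}\le e^{-\beta\ell}$.

Let $P_\infty$ be the percolation probability of the wired measure on $\mathbb Z^2$, and put $\nu=(1-P_\infty)/2$. The bounds on $\nu$ follow by closing four edges and by counting dual circuits.

The boxes of radius $2\ell$ around the pins are disjoint and lie in the block. Let $A_x$ be the event that the pin $x$ is connected to distance $\ell$. If an open circuit surrounds the box of radius $\ell$, the measure inside the outermost such circuit dominates the wired measure of the large box. So the probabilities of $A_x$ under any two boundary conditions on the large box differ by at most $C\ell e^{-\beta\ell}$. Counting long dual circuits shows that they are within $C\ell e^{-\beta\ell}$ of $P_\infty$. The events $A_x$ are therefore independent with probability $P_\infty$, up to $C\ell^2e^{-\beta\ell}$ in total variation.

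Except with probability $Cs_i^3e^{-\beta\ell}$, the block has no closed dual path of $\ell-1$ edges. Then all pins satisfying $A_x$ lie in one cluster, and the other pins lie in distinct clusters. Coloring the clusters gives the announced law, up to $Cs_i^3e^{-20\beta s_i}$ in total variation. Each configuration has probability at least $\nu^{2s_i}\ge e^{-18\beta s_i}$ under that law, so the error is multiplicative as stated. ∎

Let $T_x$ flip the coordinate $x$. The noise operator $1+\nu(T_x-1)$ has inverse $1-\frac\nu{1-2\nu}(T_x-1)$. Apply these inverses to $e^{-\Phi}$ in all $2m$ coordinates, and call the result $L$. Since $\Phi$ is $4$-Lipschitz and $m\nu\to0$, for large $m$ we have
$$\tfrac23\le Le^{\Phi}\le\tfrac43.$$
In particular, flipping one coordinate changes $L$ by a factor at most $2e^4$. In zone $k$ we apply the same construction to $e^{-\Phi(\cdot,J(0))}$, in $m$ coordinates.

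We define $\pi$ as the product of the Ising measures of the blocks, reweighted at each contact by the function $L$ of the pins at that contact.

Let $\pi'$ be obtained in the same way after replacing, in each block $(i,j)$, the law of the pins by that of noisy copies of a fair sign $w_{ij}$. The law of a block given its pins is unchanged. We record three facts.

- By Lemma 5, the ratio of the laws of the spins under $\pi$ and $\pi'$ tends to $1$ uniformly as $s\to\infty$.
- By the definition of $L$, the hidden signs $w$ have exactly the law $\rho$ under $\pi'$.
- Given $w$, different contacts are independent. Given $w$ and all other pins, a pin differs from its hidden sign with probability at most $e^{-\beta/2}$.

### 5.3 Proof of Proposition 2

**Placing the spins.** Put all of wheel $0$ at the site $t_2=(0,1)$ and all of wheel $1$ at $t_1=(0,0)$. Project the part of wheel $2$ lying over zone $1$ horizontally onto the column $\{1\}\times\mathbb Z$. Place the zones $2,\dots,k$ unchanged from column $2$ onwards.

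Interacting spins now lie at equal or adjacent sites. Each site carries at most $r=C_ms^3$ spins, from at most two consecutive wheels. We complete each site to exactly $r$ spins with independent fair signs. Only finitely many different weights occur, and the occupied set $\Lambda_k$ has the announced size.

**Proof of (G1).** First let $g$ depend only on the pins, and put $\bar g=\mathbb E_{\pi'}[g\mid w]$. Let $\delta_xg$ be the change in $g$ when the pin $x$ is flipped. Given $w$, the contacts are independent, and each has one of finitely many positive laws. So
$$\operatorname{Var}(g\mid w)\le C_m\sum_x\mathbb E[(\delta_xg)^2\mid w].$$

Flipping $w_{ij}$ multiplies the conditional law of the pins by a density which is at most $(e^4/\nu)^{2s_i}\le e^{C\beta s_i}$ and depends only on the zones $i-1$ and $i$. The Cauchy–Schwarz inequality, applied conditionally on the other zones, gives
$$(\delta_{ij}\bar g)^2\le C_me^{C\beta s_i}\sum_{x\text{ in zones }i-1,\,i}\mathbb E[(\delta_xg)^2\mid w].$$
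Let $i(x)$ be the wheel containing $x$. By Lemma 4 and the comparison between $\pi$ and $\pi'$,
$$\operatorname{Var}_\pi g\le C_m4^k\sum_{\text{pins }x}2^{-i(x)/2}e^{C\beta s_{i(x)}}\pi[(\delta_xg)^2].\tag{5.4}$$

Now let $g$ be arbitrary, and let $\hat g$ be its expectation given the pins. For a block $\mathcal B$, let $\nabla_{\mathcal B}g$ be $g$ minus its expectation given the other blocks. Given the pins, the blocks are independent. This has two consequences. First, $\|g-\hat g\|^2\le\sum_{\mathcal B}\|\nabla_{\mathcal B}g\|^2$. Second, for a pin $x$ of $\mathcal B$,
$$\delta_x\hat g=\delta_x\mathbb E[\nabla_{\mathcal B}g\mid\text{pins}],\qquad\text{so that}\qquad\|\delta_x\hat g\|^2\le C_m\|\nabla_{\mathcal B}g\|^2.$$

Given the other blocks, a block of wheel $i$ is an Ising model of width $80s_i+1$ whose external fields are bounded by an absolute constant. Lemma 2 gives
$$\|\nabla_{\mathcal B}g\|^2\le e^{C\beta s_i}\sum_{x\in\mathcal B}\|\nabla_xg\|^2.$$

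We combine these bounds with (5.4), applied to $\hat g$. Since $\beta s_i\le\beta s+i\beta^{-1/2}$, we have $2^{-i/2}e^{C\beta s_i}\le e^{C\beta s}$ for large $m$. The added fair signs do not affect the inequality, and $\|\nabla_xg\|\le\|\nabla_tg\|$ when the spin $x$ lies at the site $t$. This proves (G1) with
$$B=C_ms^{3/2}e^{C\beta s}.$$

**Proof of (G2).** Let $\hat w_{ij}$ be the majority of the pins of block $(i,j)$, with ties resolved as $+1$, and let $\hat w_{k+1}=J(0)$. Put
$$\hat D_i=D(\hat w_i,\hat w_{i+1}),\qquad V=\sum_{i=0}^k2^i\big(\hat D_i-\pi(\hat D_i)\big).$$
The function $D$ of Proposition 2 is $\hat D_0$, which depends only on the sites $t_2$ and $t_1$. It is the only term of $V$ depending on $t_2$, and this gives the identity in (G2).

Under $\pi'$ and given $w$, a union bound over the wrong pins shows that any prescribed blocks all have a wrong majority with probability at most the product of the corresponding numbers $e^{-s_i}$. Let $m$ be large. By (5.1), if $|\hat D_i|\ge m/7$, then either $\Psi(w_i,w_{i+1})\ge m/60$, or at least $m/60$ majorities are wrong in the wheels $i$ and $i+1$. By Lemma 4,
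$$\pi(|\hat D_i|\ge m/7)\le C_me^{-ms_i/120}.\tag{5.5}$$

A site $t\ne t_2$ meets only the wheels $i$ and $i+1$, for some $i\ge1$. Resampling it changes $V$ by $2^{i-1}$ times the increment of
$$\hat D_{i-1}+2\hat D_i+4\hat D_{i+1},$$
where the last term is omitted if $i=k$. This sum telescopes modulo $2m$, so its increment is a multiple of $2m$. The increment is therefore zero if all the terms $|\hat D_j|$ involved are less than $m/7$ before and after the resampling. In every case, the change in $V$ is at most $7m2^i$.

By (5.5), $\|\nabla_tV\|\le C_m2^ie^{-ms_i/240}$. At most $Cs_i^3$ sites meet wheel $i$, and $m\beta^{-3/2}=\beta^{1/2}$ is large. Hence
$$B\sum_{t\ne t_2}\|\nabla_tV\|\le C_ms^5\exp\big((C\beta-\beta^2/240)s\big).$$
Once $m$ is large, the right side tends to $0$ as $s\to\infty$. This proves (G2).

**Proof of (G3).** Let $\xi^*$ be a pin of the block $(k,1)$, placed as the first coordinate of its site. Work under $\pi'$. With probability tending to $1$ as $s\to\infty$, the event of point 3 of Lemma 4 occurs and $\hat w=w$. Since $|V|\le m2^{k+2}$, we may replace $V$ by
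$$U=\sum_{i=0}^k2^i(d_i-\tfrac12)$$
and condition on the event of Lemma 4, at the cost of an error $o(1)2^k$.

On that event the $d_i$ are independent fair bits and $|U|\le2^k$. Moreover $w_k=J(d_k)$, so that $w_{k1}=2d_k-1$. Given $w$, the pin $\xi^*$ differs from $w_{k1}$ with probability at most $e^{-\beta/2}$. Returning to $\pi$, we obtain
$$\pi(V\xi^*)\ge2^k\big(\tfrac12-2e^{-\beta/2}-o(1)\big)\ge2^{k-2}$$
for large $m$ and $s$. ∎
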